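# The Limits of Negative Regret in Pay-Per-Click Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a seller who is learning click-through rates (CTRs) can earn beyond the second-price revenue. Feng, Liaw and Zhou showed that regret $-\Omega(T)$ is possible against non-myopic advertisers with fixed values when the best ad leads by a constant gap. We determine the best guarantee of this kind.

First, suppose that $n$ advertisers have private fixed values in $[0,1]$, and that the gap is known to be at least $\zeta$, where $\sqrt{(n+\log T)/T}\le\zeta\le 1/8$. Among mechanisms that are truthful and individually rational in expectation, with randomization and rebates allowed, the minimax regret is
$$-\zeta T+\Theta\big(\zeta^{1/3}(n+\log T)^{1/3}\,T^{2/3}\big).$$
For large $T$, no such mechanism guarantees negative regret once $\zeta$ falls a constant factor below this range.

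Next, we show that the $T^{2/3}$ term is a general phenomenon. Take as the benchmark any deterministic truthful auction with finite, continuous thresholds. Its revenue can be matched up to $o(T^{2/3})$ on every bounded range of values if and only if it is a second-price auction with one common reserve.

## 1 Introduction

In a pay-per-click auction, an advertiser knows her value $v_i$ for a click, and the seller must learn the probability $\rho_i$ that her ad is clicked. The product $w_i=\rho_iv_i$ is the ad's expected cost-per-impression (eCPM). A seller who knew the CTRs could run a second-price (VCG) auction and earn the second-highest eCPM in each of $T$ rounds. Regret is this revenue minus the revenue of the learning mechanism.

Feng, Liaw and Zhou (2023) observed that regret can be *negative*. If values are fixed and the highest eCPM exceeds all others by a constant, their mechanisms have regret $-\Omega(T)$. This holds even for non-myopic advertisers, who maximize their total utility. Their non-myopic theorem assumes that the values have been elicited in advance, and they remark that knowing the gap is enough.

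This leaves three questions. How negative can the regret be when values are private? How small can the gap be? And what does it cost to learn a price other than the second price?

For the last question, one might expect the answer $\widetilde O(\sqrt T)$. The classical $T^{2/3}$ lower bounds for truthful bandit auctions concern deterministic mechanisms, and Babaioff, Kleinberg and Slivkins (2015) circumvented the welfare bound by randomizing. We show that for revenue, this improvement is special to the second price.

### 1.1 Our Results

Throughout, advertisers are non-myopic and have private fixed values. Mechanisms must be globally incentive compatible (global-IC) and individually rational (IR) in expectation. They may randomize and pay rebates. We write $d=n+\log T$.

**Negative regret.** Our first result is tight up to absolute constants in all three parameters. The formal statements are Theorems 3.1, 4.2 and 4.3.

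**Theorem 1.1 (Informal).** *Let values lie in $[0,1]$, and let the gap be known to be at least $\zeta$.*

1. *If $\sqrt{d/T}\le\zeta\le1/8$, the minimax regret is $-\zeta T+\Theta\big((d\zeta)^{1/3}T^{2/3}\big)$.*
2. *If $T\ge n$ is large and $\zeta$ is at most a small constant times $\sqrt{d/T}$, every mechanism has positive regret on some instance.*

Thus the smallest gap that permits a guarantee of negative regret has order $\sqrt{(n+\log T)/T}$. For fixed $n$ and $\zeta\le 1/8$, which is the regime of Feng et al., the minimax regret is $-\zeta T+\Theta(T^{2/3}\log^{1/3}T)$. A deterministic mechanism without rebates already attains this rate, so randomization and rebates do not save even the logarithm. Our mechanism with the optimal dependence on $n$ and $\zeta$ does use rebates.

**General benchmarks.** The term $-\zeta T$ comes from an auction that charges the second price plus a markup $\zeta$. Our second result treats general target auctions. The formal statement is Theorem 5.1.

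**Theorem 1.2 (Informal).** *Fix $n$ and a deterministic truthful auction on eCPMs whose thresholds are finite and continuous. If it is a second-price auction with a common reserve, its revenue can be matched up to $O(\sqrt{T\log T})$. Otherwise, on a sufficiently large bounded range of values, every mechanism loses $\Omega(T^{2/3})$ on some instance.*

The lower bound covers markups, unequal boosts and unequal lazy reserves. It is tight up to a factor $\log^{1/3}T$ when the thresholds are non-decreasing and Lipschitz.

### 1.2 Techniques

Our lower bounds use incentives to constrain the mechanism on instances where it has promised nothing. Suppose that $w_1=w_2+\zeta$, so the seller must collect almost all of ad 1's value. Now raise the CTR of ad 2 by about $\delta$. The gap drops below $\zeta$, and the regret guarantee no longer applies. Nevertheless, the seller must stop showing ad 1. Otherwise a slightly higher type of advertiser 1, for whom the guarantee does apply, could underbid and keep utility $\delta T$.

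Detecting the change takes $1/\delta^2$ impressions of ad 2, each of which loses $\zeta$. Any rival could be the one that changes. Balancing $n\zeta/\delta^2$ against $\delta T$ gives $(n\zeta)^{1/3}T^{2/3}$.

The logarithm has a different source. After the change, the seller must mostly show neither ad. She can afford this outcome only with polynomially small probability before the change. She therefore needs $\log T/\delta^2$ impressions of ad 2 *after* the change. These impressions cause no regret directly, but each gives utility about $\zeta$ to a type of advertiser 2 who would win.

The matching mechanism must add $n$ and $\log T$ rather than multiply them, and it must be monotone in each bid. It makes a sequence of increasingly careful attempts to certify a winner. When the gap is present, a constant number of cheap attempts suffice on average. The slot is abandoned only after all attempts fail.

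### 1.3 Related Work

The closest work is Feng et al. (2023), whose model and notion of negative regret we use. Their $\Omega(\sqrt T)$ lower bound uses individual rationality but not incentive compatibility. The same is true of the $\Omega(\sqrt{nT})$ bound of Zhang and Luo (2024). The first case of our Theorem 4.3 adapts these constructions.

Devanur and Kakade (2009) and Babaioff, Sharma and Slivkins (2014) prove $T^{2/3}$ lower bounds, for revenue and welfare respectively. These apply to deterministic mechanisms that are truthful for every click realization. Our lower bounds need neither restriction. Babaioff et al. (2015) obtain $\widetilde O(\sqrt T)$ welfare regret by adding randomized payments to monotone allocation rules, and we use their transformation. The two upper bounds in Theorem 5.1 are routine adaptations of these three papers. The new part of that theorem is the lower bound and the resulting characterization.

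Kandasamy et al. (2023) obtain a $T^{2/3}$ lower bound when the welfare and the utilities of the seller and the agents must all approach their VCG levels. Their bound also comes from the cost of sampling losing outcomes, but it does not rely on incentives. Ours concerns revenue alone and is false for myopic advertisers.

Fu et al. (2015) use inflated second prices in prior-independent auction design. Our index and its analysis borrow from MOSS (Audibert and Bubeck, 2009). Taking the running minimum of an index goes back to the prevailing charges of Weber (1992).

## 2 Model and Preliminaries

There are $n\ge2$ ads, one slot and $T\ge3$ rounds. An *instance* consists of values $v\in[0,H]^n$ and CTRs $\rho\in(0,1)^n$, both unknown to the seller. We take $H=1$ unless stated otherwise. In each round the mechanism collects bids and shows at most one ad. If ad $i$ is shown, it is clicked independently with probability $\rho_i$. Mechanisms are measurable, may randomize, and may charge integrable payments of either sign.

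Under truthful bidding, let $N_i$ be the expected number of impressions of ad $i$, and let $N_0$ be the expected number of empty rounds. Let $U_i$ be the expected total utility of advertiser $i$. The expected revenue is
$$\mathrm{Rev}=\sum_{i=1}^n w_iN_i-\sum_{i=1}^nU_i. \tag{1}$$

**Definition 2.1 (Global-IC and IR).** A mechanism is *global-IC* if bidding $v_i$ in every round maximizes advertiser $i$'s expected total utility, for all $i$, $v_i$, $\rho$ and all bid sequences of the others. It is *IR* if $U_i\ge0$ for all $i$ on every instance.

Unless stated otherwise, "mechanism" means one with both properties. Feng et al. also require truthfulness for changing values and IR in each round. Our lower bounds therefore apply under their definitions too.

When $\rho$ and the other values are fixed, we write $N_i(z)$ and $U_i(z)$ for these quantities at $v_i=z/\rho_i$. Global-IC gives the first inequality below. The second follows from the envelope formula of Myerson (1981) and IR:
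$$U_i(z')\ge U_i(z)+(z'-z)N_i(z),\qquad U_i(w_i)\ge\int_0^{w_i}N_i(z)\,dz. \tag{2}$$

**Lemma 2.2 (from Babaioff et al., 2015).** *Suppose an allocation rule reads only the first-round bids, and each $N_i$ is non-decreasing in bid $i$ for every $\rho$. Then there is a mechanism that charges only for clicks, never charges more than the bid, and satisfies*
$$\mathrm{Rev}\ge\sum_{i=1}^n\Big(w_iN_i-\int_0^{w_i}N_i(z)\,dz\Big)-2H,$$
*where $N_i$ refers to the given rule.*

*Proof.* For any $\mu\in(0,1)$, their generic transformation turns such a rule into a mechanism that is truthful in expectation and satisfies the second inequality of (2) with equality. It runs the rule on the unchanged bids with probability at least $1-n\mu$. It charges either $b_i$ or $b_i(1-1/\mu)$ per click. Take $\mu=1/(n^2T)$. Every $N_i(z)$ then changes by at most $1/n$, and the claim follows from (1). ∎

**Regret.** Let $w_{(1)}\ge w_{(2)}$ be the two largest eCPMs. The *gap* is $w_{(1)}-w_{(2)}$, and the *regret* is $R_T=Tw_{(2)}-\mathrm{Rev}$.

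**Benchmarks.** We describe a deterministic truthful auction by the price that each ad must meet.

**Definition 2.3 (Threshold auction).** A *threshold auction* consists of continuous functions $\theta_i:\mathbb R_{\ge0}^{n-1}\to\mathbb R_{\ge0}$ such that, for every $w$, at most one $i$ has $w_i>\theta_i(w_{-i})$. Ad $i$ *clears* if $w_i\ge\theta_i(w_{-i})$. Let $B(w)$ be the largest threshold of a clearing ad. The *shortfall* of a mechanism is the supremum of $TB(w)-\mathrm{Rev}$ over instances in which some ad clears.

The *markup auction* has $\theta_i(y)=\max y+\zeta$. Some ad clears exactly when the gap is at least $\zeta$, and then $TB(w)-\mathrm{Rev}=R_T+\zeta T$.

## 3 A Markup Mechanism for Non-Myopic Advertisers

In this section we assume $\sqrt{d/T}\le\zeta\le1/8$. Define an accuracy $\varepsilon$ and a reduced markup $\kappa$ by
$$\varepsilon=\tfrac18(d\zeta/T)^{1/3},\qquad \kappa=\zeta-4\varepsilon.$$
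These satisfy
$$\varepsilon\le\zeta/8,\qquad d\zeta/\varepsilon^2=512\,\varepsilon T,\qquad \varepsilon T\ge\tfrac18. \tag{3}$$
Let $\lambda_k=2^{k+3}$, and let $K$ be the least $k\ge1$ with $\lambda_k\ge2\log T$. Attempt $k$ uses the sample cap and the bonus
$$M_k=\Big\lceil\frac{\lambda_k+\log n}{\varepsilon^2}\Big\rceil,\qquad \beta_k(s)=\varepsilon\Big(\frac{\lambda_k}{\varepsilon^2s}\Big)^{2/3}.$$

Each attempt uses fresh samples. Within attempt $k$, let $\hat\rho_i(s)$ be the mean of the first $s$ click outcomes of ad $i$. Define a non-increasing index by
$$q_i(0)=1,\qquad q_i(s)=\min\{q_i(s-1),\ \hat\rho_i(s)+\beta_k(s)\}.$$
The *final index* and the *cutoff* of ad $i$ are
$$Q_i=q_i(M_k),\qquad c_i=\min\{b_iQ_i-\varepsilon,\ b_i\hat\rho_i(M_k)-\kappa\}.$$
The cutoff is the level to which every rival's score must fall for ad $i$ to win.

**Algorithm 1** (Markup allocation by repeated attempts; it stops after $T$ rounds)

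1. Record the first-round bids $b$, and ignore all later bids.
2. For $k=1,\dots,K$:
   - Set $c=-\infty$ and $s_i=0$ for all $i$.
   - While some ad has $s_i<M_k$ and score $b_iq_i(s_i)>c$, show the one with the highest score, breaking ties by index, and increment $s_i$. If now $s_i=M_k$, set $c\leftarrow\max\{c,c_i\}$.
   - If exactly one ad has score above $c$, it *wins*. Show it in all remaining rounds.
3. If no attempt has a winner, leave the remaining rounds empty.

**Theorem 3.1.** *Let $\sqrt{d/T}\le\zeta\le1/8$. Applying Lemma 2.2 to Algorithm 1 gives a mechanism that, on every instance with gap at least $\zeta$, satisfies*
$$R_T\le-\zeta T+O\big((d\zeta)^{1/3}T^{2/3}\big).$$
*The hidden constant is absolute.*

*Proof.* Order the ads so that $w_1\ge w_2\ge\dots\ge w_n$, and let $\Delta_j=w_1-w_j\ge\zeta$ for $j\ge2$. We use three lemmas about Algorithm 1, which are proved in Appendix B.

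**Lemma 3.2.** *For every $\rho$, each $N_i$ is non-decreasing in $b_i$.*

**Lemma 3.3.** *We have $N_0\le3$ and $\sum_{j\ge2}\big(\Delta_jN_j+\int_0^{w_j}N_j(z)\,dz\big)=O(\varepsilon T)$.*

**Lemma 3.4.** *We have $\int_0^{w_2+\zeta}N_1(z)\,dz=O(\varepsilon T)$.*

By Lemma 3.2, Lemma 2.2 applies. Since $\sum_{i\ge1}w_iN_i=w_1T-w_1N_0-\sum_{j\ge2}\Delta_jN_j$ and $N_1(z)\le T$, Lemmas 3.3 and 3.4 give
$$\mathrm{Rev}\ge w_1T-(w_1-w_2-\zeta)T-O(\varepsilon T)=(w_2+\zeta)T-O(\varepsilon T).\qquad∎$$

## 4 Lower Bound Results

We begin with the lemma that carries a revenue guarantee over to instances in which no ad clears. It holds for any $H$.

**Lemma 4.1.** *Suppose a mechanism has shortfall at most $\Lambda$ against a threshold auction $\theta$. Fix an instance and an ad $i$, and let $\tau=\theta_i(w_{-i})$.*

*(i) If $w_i=\tau$, then $U_i+\sum_{j\ne i}(w_i-w_j)N_j+w_iN_0\le\Lambda$.*

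*(ii) If $\max_jw_j\le\tau\le\rho_iH$, then $(\tau-w_i)N_i\le\Lambda$.*

*Proof.* In (i), ad $i$ clears, so $\mathrm{Rev}\ge w_iT-\Lambda$. Substitute (1) and use $U_j\ge0$ for $j\ne i$.

For (ii), raise $v_i$ to $\tau/\rho_i$. In the new instance every term in (i) is non-negative, so $U_i(\tau)\le\Lambda$. By (2) and IR, $U_i(\tau)\ge(\tau-w_i)N_i(w_i)$. ∎

In the rest of this section $\theta$ is the markup auction. We let $F$ be the fraction of rounds in which neither ad 1 nor ad 2 is shown.

### 4.1 Large Gaps

**Theorem 4.2.** *Let $\sqrt{d/T}\le\zeta\le1/8$. For every mechanism there is an instance with gap at least $\zeta$ on which*
$$R_T\ge-\zeta T+\Omega\big((d\zeta)^{1/3}T^{2/3}\big).$$
*The hidden constant is absolute.*

*Proof.* Let $\Lambda>0$ be an upper bound on the shortfall, and set
$$\delta=\frac{4\Lambda}T,\qquad \Phi=\frac{24\delta^2\Lambda}{\zeta}=\frac{384\Lambda^3}{\zeta T^2}=\frac{6\delta^3T}{\zeta}.$$
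It suffices to prove $\Phi=\Omega(d)$. If $\delta\ge\zeta$, then $\Phi\ge6\zeta^2T\ge6d$. So assume $\delta<\zeta$, which implies $\Lambda/\zeta<T/4$.

*The term $n$.* Let all CTRs be $1/2$. Set $v_1=1/2+2\zeta$ and $v_j=1/2$ for $j\ge2$, so that $w_1=1/4+\zeta$ and $w_j=1/4$. Lemma 4.1(i) gives $T-N_1\le\Lambda/\zeta$. Hence $N_1\ge3T/4$, and some $j\ge2$ has $N_j\le\Lambda/((n-1)\zeta)$.

Raise this ad's CTR to $1/2+2\delta$, and use primes for the new instance. Ad 1 now has threshold $w_1+\delta\le1/2$. By Lemma 4.1(ii), $N_1'\le\Lambda/\delta=T/4$. Apply Lemma A.2(a) to the fraction of rounds given to ad 1:
$$\frac12\le24\delta^2N_j\le\frac{\Phi}{n-1}. \tag{4}$$

*The term $\log T$.* Start from the same instance, but set $v_j=0$ for $j\ge3$. Lemma 4.1(i) gives $\mathbb E[F]\le\Lambda/(w_1T)\le\delta$.

Now raise $\rho_2$ to $1/2+2\delta$. As before, $N_1'\le T/4$. Ad 2 has eCPM $1/4+\delta$ and threshold $1/4+2\zeta\le1/2$. The difference is at least $\zeta$, so Lemma 4.1(ii) gives $N_2'\le\Lambda/\zeta<T/4$. Therefore $\mathbb E'[F]\ge1/2$. Apply Lemma A.2(a), this time taking the primed instance first:
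$$\tfrac12\log(1/\delta)-\log2\le24\delta^2N_2'\le\Phi.$$

If $\delta\le T^{-1/4}$, this inequality and $\Phi\ge1/2$ give $3\Phi\ge\frac18\log T$. If $\delta>T^{-1/4}$, then $\Phi\ge\delta^3T\ge T^{1/4}\ge\frac14\log T$. Together with (4), this proves $\Phi=\Omega(n+\log T)$. ∎

**Remark.** Incentives across rounds are essential here. Against myopic advertisers, a seller can learn the values from a second-price auction in round one. She can then select ads with MOSS and post each selected advertiser's first bid as her price per click. This is truthful within each round and has regret at most $-\zeta T+O(\sqrt{nT})$.

### 4.2 Small Gaps

**Theorem 4.3.** *There are absolute constants $c_0,T_0>0$ with the following property. If $T\ge\max\{n,T_0\}$ and $0<\zeta\le c_0\sqrt{d/T}$, then every mechanism has $R_T>0$ on some instance with gap at least $\zeta$.*

*Proof.* We take $T_0\ge e^4$ and distinguish two cases.

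*Case 1: $n\ge\log T$.* Form $p=\lfloor n/2\rfloor\ge2$ pairs of ads, with values $1$ and $1-2\zeta$ in each pair. Give any leftover ad value $0$. Let $\eta=\frac18\sqrt{p/T}$. For small $c_0$ we have $\zeta<\eta/8$.

When all CTRs are $1/2$, some pair receives at most $T/p$ impressions in expectation. Raise both of its CTRs by $\eta$. By Lemma A.2(a), its expected share of the rounds is now at most $1/2+\sqrt{3/64}<3/4$. This pair holds the two highest eCPMs, and the gap is $\zeta(1+2\eta)\in[\zeta,2\zeta]$. By IR, $\mathrm{Rev}\le T(w_{(1)}-\eta/4)$. Hence $R_T\ge T(\eta/4-2\zeta)>0$.

*Case 2: $n<\log T$.* Increasing $\zeta$ only shrinks the set of allowed instances, so we may take $\zeta=\frac1{100}\sqrt{\log T/T}$. Suppose that $R_T\le0$ whenever the gap is at least $\zeta$. Then Lemma 4.1 holds with $\Lambda=\zeta T$. Set
$$\Gamma=e^{600\zeta^2T}=T^{0.06},\qquad\alpha=\sqrt{5\zeta\Gamma}=O(T^{-1/5}).$$

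Give ads $3,\dots,n$ value $0$. Call an instance a *near tie* if all CTRs are $1/2$, both $w_1$ and $w_2$ lie in $[1/5,2/5]$, and $|w_1-w_2|\le2\zeta$. We claim that, for large $T$, every near tie $I$ satisfies
$$N_1+N_2\ge(1-\alpha)T,\qquad \min\{N_1,N_2\}\ge T/(4\Gamma). \tag{5}$$

To see this, change $\rho_1$ to obtain instances $I_1$ and $I_2$ in which $w_1-w_2$ equals $\zeta$ and $2\zeta$ respectively. Since $v_1\ge2/5$, the three values of $\rho_1$ are within $10\zeta$ of one another. Lemma A.2(b) therefore applies to any two of these instances with factor $\Gamma$.

Lemma 4.1(i) gives $\mathbb E[F]\le5\zeta$ in $I_1$. Hence $\mathbb E[F]\le\alpha$ in both $I$ and $I_2$. Lemma 4.1(ii) gives $N_2\le T/3$ in $I_2$, so $N_1\ge T/2$ there. It follows that $N_1\ge T/(4\Gamma)$ in $I$. Exchanging the two ads completes the proof of (5).

Write $N_i(w_1,w_2)$ for the expected impressions when all CTRs are $1/2$. For $x\in[1/4,3/8]$, apply Lemma 4.1(i) at $(x+\zeta,x)$, and then use (2) and (5):
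$$\zeta T\ge\int_{x-2\zeta}^{x+\zeta}N_1(z,x)\,dz\ge\int_{x-\zeta}^{x+\zeta}N_1(z,x)\,dz+\frac{\zeta T}{4\Gamma}.$$
Integrate over $x$ and add the corresponding inequality for ad 2. Both double integrals cover the strip $\{w\in[1/4,3/8]^2:|w_1-w_2|\le\zeta\}$, whose area is $\zeta/4-\zeta^2$. By (5),
$$\frac{\zeta T}4\ge\Big(\frac\zeta4-\zeta^2\Big)(1-\alpha)T+\frac{\zeta T}{16\Gamma}.$$
This implies $4\zeta+\alpha\ge1/(4\Gamma)$, which is false for large $T$. ∎

## 5 General Revenue Benchmarks

We now fix an arbitrary threshold auction $\theta$. It is a *second-price auction with a common reserve* if there is an $r\ge0$ with $\theta_i(y)=\max\{r,\max y\}$ for all $i$ and $y$. In this section and in Appendix C, constants may depend on $n$, $\theta$ and $H$.

**Theorem 5.1.** *Let $\theta$ be a threshold auction.*

*(a) If $\theta$ is a second-price auction with a common reserve, then for every $H$ some mechanism has shortfall $O(\sqrt{T\log T})$.*

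*(b) Otherwise, for every sufficiently large $H$, every mechanism has shortfall $\Omega(T^{2/3})$.*

*(c) If the thresholds are non-decreasing and Lipschitz, then for every $H$ some deterministic mechanism with non-negative payments has shortfall $O(T^{2/3}\log^{1/3}T)$.*

Parts (a) and (c) are proved in Appendix C. Applied to the markup auction, part (c) matches Theorem 4.2 for fixed $n$ and $\zeta$.

We prove (b) in two steps. We first show that the loss is $\Omega(T^{2/3})$ whenever a price depends on an ad that is expensive to sample. We then show that only the auctions in (a) avoid such a dependence.

Fix $i\ne j$ and $0<a<b$. For $x\in[a,b]$, let $w(x)$ be a profile with $w_j=x$ and $w_i=f(x):=\theta_i(w_{-i}(x))$, whose other coordinates do not depend on $x$. We call this family a *hard segment* if $f>0$ on $[a,b]$, if $f(a)\ne f(b)$, and if one of the following holds throughout $[a,b]$:

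- **Type I:** $f(x)>\max w_{-i}(x)$.
- **Type II:** all coordinates other than $i$ and $j$ are zero, and $\theta_j(w_{-j}(x))>\max\{x,f(x)\}$.

**Lemma 5.2.** *If $\theta$ has a hard segment, then for sufficiently large $H$ every mechanism has shortfall $\Omega(T^{2/3})$.*

*Proof.* Take $H$ to be at least four times every eCPM and every threshold along the segment. Let $\Lambda>0$ be an upper bound on the shortfall. We claim that there is a constant $C$ such that every instance with eCPMs $w(x)$ and CTRs in $[1/4,3/4]$ satisfies
$$U_i\le C\Lambda,\qquad T-N_i\le C\Lambda. \tag{6}$$

By compactness, the strict inequalities in the definition hold with a uniform margin. For Type I, (6) then follows directly from Lemma 4.1(i). For Type II, Lemma 4.1(ii) applied to ad $j$ gives $N_j=O(\Lambda)$. Lemma 4.1(i) gives $U_i+f(x)(T-N_i)\le\Lambda+xN_j$, and (6) follows.

Let $D=|f(b)-f(a)|$, and split $[a,b]$ into $k=\lceil T^{1/3}\rceil$ equal intervals. One of them has endpoints $x,x'$, in some order, with $f(x')-f(x)\ge D/k$. Consider the instance with eCPMs $w(x)$ and all CTRs $1/2$. By (6), it has $N_i\ge T-C\Lambda$ and $N_j\le C\Lambda$.

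Change $\rho_j$ to $x'/(2x)=1/2+O(1/k)$, and use primes for the new instance. Raising $v_i$ to $2f(x')$ in this instance produces eCPMs $w(x')$. Hence (2), IR and (6) give $(D/k)N_i'\le C\Lambda$. By Lemma A.2(a),
$$1-\frac{C\Lambda}T-\frac{Ck\Lambda}{DT}\le\frac{N_i-N_i'}T\le O\Big(\frac{\sqrt\Lambda}k\Big).$$
This forces $\Lambda=\Omega(T^{2/3})$. ∎

**Lemma 5.3.** *A threshold auction with no hard segment is a second-price auction with a common reserve.*

*Proof.* Let $r_i=\theta_i(0)$, and let $G_i=\{y:\theta_i(y)>\max y\}$, a relatively open set. Since there is no Type I segment, $\theta_i$ is constant on every axis-parallel segment in $G_i$. Continuity covers the segments that start at coordinate zero. Thus $\theta_i$ is locally constant on $G_i$.

Take $y\in G_i$ and put $c=\theta_i(y)$. The set $\{y'\in[0,c)^{n-1}:\theta_i(y')=c\}$ contains $y$ and is relatively closed. It is also relatively open, because it lies in $G_i$. It therefore equals $[0,c)^{n-1}$, and so $c=r_i$. Since $0\in G_i$ whenever $r_i>0$, we obtain
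$$\theta_i(y)\le\max\{r_i,\max y\}\ \text{ for all }y,\qquad \theta_i(y)=r_i\ \text{ if }\max y<r_i. \tag{7}$$

Next we show that
$$\theta_i(y)\ge y_j\quad\text{whenever } y_j=\max y\ge r_j. \tag{8}$$
If this fails, choose $w_i\in(\theta_i(y),y_j)$ and increase $y_j$ slightly. Ad $i$ stays strictly above its threshold by continuity. Ad $j$ is strictly above its threshold by (7). This contradicts Definition 2.3.

If all $r_i$ are equal, (7) and (8) prove the lemma. Suppose instead that $r_i<r_j$. Set all coordinates other than $i$ and $j$ to zero, and let $f(x)$ be the threshold of ad $i$ when $w_j=x$. By (7) and (8), $f(x)\le x$ on $[r_i,r_j]$ and $f(r_j)=r_j$.

By continuity, we can choose $r_i<a<b<r_j$ with $f>0$ on $[a,b]$ and $f(b)>a\ge f(a)$. Along this segment, (7) shows that ad $j$ has threshold $r_j>\max\{x,f(x)\}$. This is a Type II segment, a contradiction. ∎

Lemmas 5.2 and 5.3 together prove Theorem 5.1(b).

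## 6 Conclusions and Future Work

For non-myopic advertisers with private fixed values, we determined how negative the regret can be under a known gap, and how small that gap can be. We also showed that, among auctions with finite continuous thresholds, only the second-price auction with a common reserve escapes a loss of order $T^{2/3}$.

Two questions remain. The first is whether the dependence on $n$ and $\zeta$ in Theorem 3.1 can be achieved without rebates. The second concerns randomized benchmarks. A random markup smooths the allocation rule, and the optimal rate may depend on how smooth its distribution is.

## A Standard Facts

**Lemma A.1 (Hoeffding, 1963).** *Let $S_s$ be the sum of $s$ independent Bernoulli$(\rho)$ variables. For $a,R>0$,*
$$\Pr[\exists\,s\le R:\ S_s-s\rho\ge a]\le e^{-2a^2/R}.$$
*The same bound holds for $s\rho-S_s$.*

**Lemma A.2 (Change of measure).** *Consider two instances with the same values and with CTRs $\rho,\rho'\in[1/4,3/4]^n$. Let a $[0,1]$-valued function of the run have means $p$ and $p'$ in these instances. With $N_j$ computed in the first instance,*

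*(a) $\max\{2(p-p')^2,\ p\log(1/p')-\log2\}\le6\sum_{j=1}^nN_j(\rho_j-\rho_j')^2$;*

*(b) $p^2\le p'\exp\big(6T\|\rho-\rho'\|_\infty^2\big)$.*

*Proof.* The $\chi^2$-divergence between the two click distributions of ad $j$ is $(\rho_j-\rho_j')^2/(\rho_j'(1-\rho_j'))\le6(\rho_j-\rho_j')^2$. It is also an upper bound on their KL divergence.

The chain rule and data processing give $\mathrm{kl}(p,p')\le\sum_jN_j\,\mathrm{kl}(\rho_j,\rho_j')$, where $\mathrm{kl}$ is the Bernoulli KL divergence (Garivier et al., 2019). Both terms on the left of (a) are at most $\mathrm{kl}(p,p')$.

For (b), let $L$ be the likelihood ratio of the first instance to the second. Conditioning round by round gives $\mathbb E'[L^2]\le(1+6\|\rho-\rho'\|_\infty^2)^T$. Now apply Cauchy–Schwarz. ∎

## B Missing Proofs from Section 3

Draw in advance an independent table of click outcomes for each ad and each attempt. The quantities $q_i,Q_i,c_i$ are then defined even if the algorithm never computes them. When we say that an attempt is reached or won, we ignore the horizon. The actual allocation consists of the first $T$ rounds of this unbounded run.

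### B.1 Proof of Lemma 3.2

Within attempt $k$, identify the $(s+1)$-st impression of ad $i$ with the pair $(i,s)$, where $0\le s<M_k$. Its score is $b_iq_i(s)$. The loop takes pairs in order of decreasing score, with ties broken by $i$ and then by $s$.

Let $c^*=\max_jc_j$. Since $c\le c^*$ throughout, the loop takes every pair with score above $c^*$. These include all pairs of an ad attaining $c^*$, because $b_iq_i(s)\ge b_iQ_i>c_i$. Once these pairs have been taken, $c=c^*$ and the loop stops. The ads still above $c$ are exactly those with $b_jQ_j>c^*$. Consequently,
$$(i,s)\text{ is taken}\iff b_iq_i(s)>\max_{j\ne i}c_j,\qquad i\text{ wins}\iff \max_{j\ne i}b_jQ_j\le c_i. \tag{9}$$

Fix the tables and raise $b_i$. This does not decrease $c_i$ or the scores of ad $i$. By (9), in each attempt:

- the set of taken pairs of ad $i$ can only grow, and that of each rival can only shrink;
- no rival pair overtakes a pair of ad $i$;
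- a win by ad $i$ is preserved, and no new win by a rival is created.

Consider the $h$-th impression of ad $i$ under the lower bid. Suppose it occurs during attempt $k$ or after she wins attempt $k$, and that $a$ rival impressions precede it. Under the higher bid, no rival wins before attempt $k$.

Suppose that she now wins before attempt $k$, or that the impression came after her win. Then she is eventually shown forever, and rivals receive at most $a$ impressions in total. In the remaining case, attempt $k$ is reached and the same pair is taken. It is preceded by at least $h-1$ of her own impressions and at most $a$ rival impressions.

Empty rounds never precede an impression. In both cases, therefore, her $h$-th impression occurs no later than before. Her number of impressions in the first $T$ rounds is thus monotone *for every realization of the tables*. ∎

### B.2 Estimates for the Index

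Let $\psi(x)=\varepsilon^{-1/2}x^{-3/2}$, so that $x^{-2}\le\psi(x)$ for $x\ge\varepsilon$. Write $Q_{i,k}$ for the final index in attempt $k$. Let $D_{i,k}(x)$ be the number of $s\in\{0,\dots,M_k-1\}$ with $q_i(s)>\rho_i+x$ in that attempt. Since $\beta_k(M_k)\le\varepsilon$, we have
$$Q_{i,k}\le\hat\rho_i(M_k)+\varepsilon. \tag{10}$$

**Claim B.1.** *For $x\ge\varepsilon$,*
$$\Pr[Q_{i,k}<\rho_i-x]\le2\exp\Big(-\frac{\lambda_k}2\sqrt{x/\varepsilon}\Big),\qquad \mathbb E[D_{i,k}(x)]\le4\lambda_k\psi(x).$$

*Proof.* Put $m=\lambda_k/\varepsilon^2$, $u=x/\varepsilon$, $s_0=mu^{-3/2}$ and $A=\lambda_k\sqrt u/2\ge8$. If $Q_{i,k}<\rho_i-x$, then some $s\ge1$ satisfies
$$s(\rho_i-\hat\rho_i(s))>sx+s\beta_k(s)=\varepsilon mu^{-1/2}\big(s/s_0+(s/s_0)^{1/3}\big).$$
For $h\in\mathbb Z$ and $s/s_0\in(2^{h-1},2^h]$, the right side is at least $\frac12\varepsilon mu^{-1/2}\max\{2^h,2^{h/3}\}$. By Lemma A.1, this block contributes probability at most
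$$\exp\big(-A\max\{2^h,2^{-h/3}\}\big)\le e^{-A(1+|h|/5)}.$$
The sum over $h$ is at most $2e^{-A}$.

For the second bound we may assume $x\le1$. If $q_i(s)>\rho_i+x$, then $s=0$, or $\beta_k(s)>x/2$, or $\hat\rho_i(s)>\rho_i+x/2$. Hence
$$\mathbb E[D_{i,k}(x)]\le1+2^{3/2}\lambda_k\psi(x)+\sum_{s\ge1}e^{-sx^2/2}\le(2^{3/2}\lambda_k+3)\psi(x)\le4\lambda_k\psi(x).\qquad∎$$

Define $Z_i=\max_k(\rho_i-Q_{i,k})^+$. Integrating the first bound gives
$$\mathbb E[Z_i]\le\varepsilon+\varepsilon\sum_k\int_1^\infty2e^{-\lambda_k\sqrt u/2}\,du=O(\varepsilon). \tag{11}$$

**Claim B.2.** *If $w_1\ge w_j+\zeta$ for all $j\ge2$, then ad 1 wins attempt $k$, conditional on reaching it, with probability at least $1-3e^{-\lambda_k/2}$.*

*Proof.* Consider the events $Q_{1,k}\ge\rho_1-\varepsilon$, $\hat\rho_1(M_k)\ge\rho_1-\varepsilon$, and $\hat\rho_j(M_k)\le\rho_j+\varepsilon$ for all $j\ge2$. One of them fails with probability at most $2e^{-\lambda_k/2}+ne^{-2M_k\varepsilon^2}\le3e^{-\lambda_k/2}$. If all hold, then (10) and the fact that bids are at most $1$ give
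$$c_1\ge w_1-\zeta+3\varepsilon\ge w_j+2\varepsilon\ge b_jQ_{j,k}.$$
By (9), ad 1 wins. ∎

### B.3 Proof of Lemma 3.3

A round is empty only if every attempt fails. By Claim B.2, $N_0\le3Te^{-\lambda_K/2}\le3$.

Let $X_j(z)$ be the random number of impressions of ad $j$ when she bids $z/\rho_j$ and the others are truthful. Fix $j\ge2$ and $z\le w_j$. Put $\Delta=w_1-z\ge\zeta$ and $x=(\Delta-\kappa)/2\ge2\varepsilon$. We first bound $X_j(z)$ on the event $Z_1\le\Delta/2$.

*Impressions during attempts.* If also $\hat\rho_1(M_k)\ge\rho_1-x$, then
$$c_1\ge\min\{w_1-\Delta/2-\varepsilon,\ w_1-x-\kappa\}=z+x,$$
where we used $\kappa\ge2\varepsilon$. By (9), the number of impressions of ad $j$ in attempt $k$ is therefore at most
$$D_{j,k}(x)+M_k\,\mathbb I\{\hat\rho_1(M_k)<\rho_1-x\}.$$
This variable has mean at most $4\lambda_k\psi(x)+M_ke^{-2M_kx^2}\le5\lambda_k\psi(x)$. It depends only on the tables of attempt $k$, so it is independent of whether that attempt is reached. By Claim B.2, an attempt $k\ge2$ is reached with probability at most $3e^{-\lambda_k/4}$. Summing over $k$ gives $O(\psi(x))$.

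*Impressions after a win.* If $Z_1\le\Delta/2$ and ad $j$ wins attempt $k$, then (9) gives $b_j\hat\rho_j(M_k)\ge v_1Q_{1,k}\ge z+\Delta/2$. Thus $\hat\rho_j(M_k)\ge\rho_j+\Delta/2$. Since $\Delta\ge8\varepsilon$, this happens for some $k$ with probability at most $\sum_ke^{-M_k\Delta^2/2}\le e^{-\Delta/\varepsilon}/n$.

Combining the two bounds, for an absolute constant $C$,
$$\mathbb E\big[X_j(z)\,\mathbb I\{Z_1\le\Delta/2\}\big]\le\phi(\Delta):=C\psi(\Delta-\kappa)+\frac Tne^{-\Delta/\varepsilon}.$$
The function $\Delta\psi(\Delta-\kappa)$ is decreasing, and $\zeta-\kappa=4\varepsilon$. By (3),
$$\sup_{\Delta\ge\zeta}\Delta\phi(\Delta)+\int_\zeta^\infty\phi(\Delta)\,d\Delta=O\Big(\frac\zeta{\varepsilon^2}+\frac{\varepsilon T}n\Big)=O\Big(\frac{\varepsilon T}n\Big).$$
These events therefore contribute $O(\varepsilon T)$ to the sum in the lemma.

For the complementary events, we use the pointwise monotonicity from Appendix B.1:
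$$\Delta_jX_j(w_j)\,\mathbb I\{\Delta_j<2Z_1\}+\int_0^{w_j}X_j(z)\,\mathbb I\{w_1-z<2Z_1\}\,dz\le2Z_1X_j(w_j).$$
Since $\sum_jX_j(w_j)\le T$, their total contribution is at most $2T\,\mathbb E[Z_1]$. This is $O(\varepsilon T)$ by (11). ∎

### B.4 Proof of Lemma 3.4

*Impressions after a win.* Let $Y$ be the maximum of $(\hat\rho_1(M_k)-\rho_1)^+$ over the attempts. Then $\mathbb E[Y]\le\sum_kM_k^{-1/2}=O(\varepsilon)$. If ad 1 wins with bid $z/\rho_1$, then (9) gives $w_2-Z_2\le z+Y-\kappa$. The set of such $z\le w_2+\zeta$ has length at most $4\varepsilon+Z_2+Y$. By (11), these impressions contribute $O(\varepsilon T)$ to the integral.

*Impressions during attempts, for $z\ge w_2-2\zeta$.* We have $\lambda_K=O(\log T)$ and $K\log n\le K^2+\log^2n=O(d)$. Hence $\sum_kM_k=O(d/\varepsilon^2)$. This range of $z$ has length at most $3\zeta$, so it contributes $O(d\zeta/\varepsilon^2)=O(\varepsilon T)$.

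*Impressions during attempts, for $z<w_2-2\zeta$.* Write $y=w_2-z>2\zeta$. The values $y<4Z_2$ contribute at most $4T\,\mathbb E[Z_2]=O(\varepsilon T)$. If $y\ge4Z_2$, then (10) gives $c_2\ge w_2-Z_2-\zeta\ge z+y/4$ in every attempt. By (9), ad 1 then receives at most $\sum_kD_{1,k}(y/4)$ impressions during attempts. By Claim B.1 and (3), the contribution is at most
$$\int_{2\zeta}^\infty8\lambda_K\psi(y/4)\,dy=O\Big(\frac{\log T}{\sqrt{\varepsilon\zeta}}\Big)=O(\varepsilon T).\qquad∎$$

## C Missing Proofs from Section 5

### C.1 Proof of Theorem 5.1(a)

Use one click table per ad. Let $q_i(0)=1$ and $q_i(s)=\min\{q_i(s-1),\hat\rho_i(s)+\sqrt{\log T/s}\}$. In each round, compute the scores $b_iq_i(s_i)$ from the first-round bids. Show the ad with the highest score, breaking ties by index, provided that this score is at least $r$.

The rule takes the pairs $(i,s)$ with score at least $r$ in order of decreasing score. Raising $b_i$ only adds pairs of ad $i$ and moves them earlier. Hence the rule is monotone, and Lemma 2.2 applies.

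With probability at least $1-2n/T$, all $i$ and $1\le s\le T$ satisfy $\rho_i\le q_i(s)\le\rho_i+2\sqrt{\log T/s}$. The complementary event changes the revenue bound by $O(1)$. On the good event, an ad whose eCPM is $\sigma>0$ below its threshold is shown at most
$$g(\sigma)=\min\{T,\ 1+4H^2\log T/\sigma^2\}$$
times. Both $\sup_{0<\sigma\le H}\sigma g(\sigma)$ and $\int_0^Hg(\sigma)\,d\sigma$ are $O(\sqrt{T\log T})$.

Suppose ad 1 clears. Every rival then has threshold $w_1$, and on the good event no round is empty. Thus $\sum_{i\ge1}w_iN_i\ge w_1T-O(\sqrt{T\log T})$. The integral in Lemma 2.2 is $O(\sqrt{T\log T})$ for each rival. For ad 1 it is at most $(w_1-B(w))T+O(\sqrt{T\log T})$. Subtracting gives the claim. ∎

### C.2 Proof of Theorem 5.1(c)

Let the thresholds be $L$-Lipschitz in the maximum norm. Set $m=\lceil T^{2/3}\log^{1/3}T\rceil$ and $\eta=H\sqrt{\log T/m}$. We may assume $nm\le T$. Show each ad $m$ times without charge, and freeze the empirical CTRs $\hat\rho_i$.

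In each later round, put $\hat w_i=\hat\rho_ib_i$ using the current bids. Call ad $i$ *eligible* if $\hat w_i\ge\theta_i(\hat w_{-i})-(L+1)\eta$. Show the eligible ad with the largest $\hat w_i$, breaking ties by index. Charge it, per click, the infimum of its winning bids.

Raising $b_i$ keeps ad $i$ eligible. It makes no rival newly eligible, because the thresholds are non-decreasing. Each round is therefore a truthful auction, and bids do not affect later rounds. The mechanism is global-IC, even for changing values, and it is IR in each round.

With probability at least $1-2n/T^2$, every $|\hat\rho_i-\rho_i|\le\eta/H$. Assume this event, and let $a$ be a clearing ad with threshold $B(w)$. Then $a$ is eligible, so some ad $i$ with $\hat w_i\ge\hat w_a$ is shown.

We claim that $\theta_i(w_{-i})\ge B(w)-2\eta$. This is immediate if $i=a$. If $i\ne a$, then $w_i\le\theta_i(w_{-i})$, since otherwise raising $w_a$ slightly would put two ads strictly above their thresholds. The claim then follows from $w_i\ge w_a-2\eta\ge B(w)-2\eta$.

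The price per click $p\le H$ satisfies $\hat\rho_ip\ge\theta_i(\hat w_{-i})-(L+1)\eta$. Hence $\rho_ip\ge B(w)-(2L+4)\eta$. Since $B(w)\le H$ and payments are non-negative, the shortfall is at most
$$Hnm+(2L+4)\eta T+2nH/T=O(T^{2/3}\log^{1/3}T).\qquad∎$$
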